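# Superpolynomial lower bounds for common fixed points of single-valued and multi-valued nonexpansive mappings without the endpoint condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid methods for common solutions of variational inequalities and fixed point problems usually assume that the multi-valued mappings satisfy the endpoint condition $Tp=\{p\}$. We study the cost of dropping it, measured by the number of evaluations needed to reach residual $\varepsilon$ in the unit ball of a Euclidean space of unrestricted dimension. Our problem involves only one nonexpansive multi-valued mapping $T$ and the projection onto a known hyperplane. With the endpoint condition, $O(\varepsilon^{-2})$ evaluations suffice. Without it, for each fixed $m\ge4$ and all small $\varepsilon$, every deterministic or randomized method needs at least
$$2^{c_m(\log(1/\varepsilon)/\log\log(1/\varepsilon))^{m-2}}$$
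evaluations in the worst case over mappings whose values have at most $m$ points, where $c_m>0$. If $m\ge\log_2(1/\varepsilon)$, at least $2^{\varepsilon^{-1/11}/3}$ evaluations are needed for small $\varepsilon$. Both bounds also hold when the values are convex hulls of at most $m$ points. We apply the construction to complementarity problems in which $T$ is completely known.

**MSC:** 47H04; 47H09; 47H10; 68Q17; 90C33

**Keywords:** common fixed point; multi-valued mappings; endpoint condition; oracle complexity; complementarity problems

## 1 Introduction

Throughout, $D$ is a nonempty closed convex subset of a real Hilbert space $X$, and $H$ is the Hausdorff metric on the family $CB(D)$ of nonempty closed bounded subsets of $D$. For $T:D\to CB(D)$, write $F(T)=\{p:p\in Tp\}$. We say that $T$

(i) is *nonexpansive* if $H(Tx,Ty)\le\|x-y\|$ for all $x,y\in D$;

(ii) is *quasi-nonexpansive* if $F(T)\ne\emptyset$ and this inequality holds whenever $y\in F(T)$;

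(iii) satisfies the *endpoint condition* if $Tp=\{p\}$ for all $p\in F(T)$.

In 1969, Nadler [2] proved the contraction principle for multi-valued mappings. Mann and Ishikawa iterations for nonexpansive ones were later studied by Sastry and Babu [3], Panyanak [4], and Song and Wang [5]. The endpoint condition became a standard hypothesis in this theory. It makes $F(T)$ convex, and it ensures that no point of $Tx$ is farther than $x$ from a fixed point. In 2009, Shahzad and Zegeye [6] replaced it by nonexpansiveness of the nearest-point mapping associated with $T$, for which the condition is automatic. In 2019, Dao and Tam [7] studied finite unions of nonexpansive mappings and proved local convergence near points with $Tp=\{p\}$.

In 2015, Onjai-uea and Phuengrattana [1, Question A] asked for an iteration that solves three problems at once: common fixed points of strictly pseudononspreading mappings, common fixed points of quasi-nonexpansive multi-valued mappings, and a family of variational inequalities. They gave a shrinking projection method of the type introduced in [8], under the endpoint condition and continuity and monotonicity assumptions.

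The multi-valued mappings in their examples have very simple values. For simple values one might expect the endpoint condition to be only a convenience. For instance, if $Tx=\{t_1x,\dots,t_mx\}$ with given nonexpansive $t_i$, one can try each $t_i$ in turn. This suggests a quantitative version of their question.

**Question B** Suppose that the multi-valued mappings are nonexpansive and that their values have boundedly many points, or are polytopes with boundedly many vertices. Without the endpoint condition, can a common solution be found to residual $\varepsilon$ with a number of evaluations polynomial in $1/\varepsilon$?

We consider the following special case. Let $D$ be the closed unit ball of $X=\mathbb R^d\times\mathbb R$, and let $t(x,s)=(x,0)$. The mapping $t$ is nonexpansive and nonspreading. Given a nonexpansive $T:D\to CB(D)$ with $F(T)\cap F(t)\ne\emptyset$, the task is to find $z\in D$ such that
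$$\operatorname{dist}(z,Tz)\le\varepsilon\quad\text{and}\quad\|z-tz\|\le\varepsilon. \tag{1.1}$$
Such a point is an *$\varepsilon$-solution*. With the zero operator in the variational inequality, these data satisfy every assumption on the mappings in [1, Theorem 3.2] except possibly the endpoint condition.

A *method with $n$ evaluations* chooses points $z_1,\dots,z_n$ successively, receives the whole set $Tz_i$ after each choice, and then returns a point. Its choices may depend arbitrarily on the dimension, the earlier answers and a random seed. Let $N(m,\varepsilon)$ be the least $n$ such that, in every dimension, some method with $n$ evaluations solves (1.1) with probability at least $1/2$ for each such $T$ whose values have at most $m$ points. Every statement below about $N(m,\varepsilon)$ is also proved for the class in which the values are convex hulls of at most $m$ points.

For a single-valued nonexpansive mapping, the optimal cost of finding an approximate fixed point has order $1/\varepsilon$; see [9]. The exponential lower bounds of Hirsch, Papadimitriou and Vavasis [10] require Lipschitz constants greater than one. The computational complexity of a single set-valued contraction is studied in [11]. The closest earlier lower bound for (1.1) known to us comes from Lipschitz global optimization [12]. If $S$ is a simplex with $m$ vertices and $f$ is $1$-Lipschitz, then $T(x,s)=S\times\{f(x)\}$ is nonexpansive. For fixed $m$, this gives a bound of order $\varepsilon^{-(m-1)}$ in the convex-valued class, which is still polynomial.

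In this article, we answer Question B negatively, already for four points and for tetrahedra. With logarithmically many points, the cost becomes exponential in a power of $1/\varepsilon$. The main step is the construction of exponentially many smooth convex functions that have well separated minimizers but only a few distinct gradients at each point of a polytope containing those minimizers.

## 2 Preliminaries

We write $P_C$ for the metric projection onto a closed convex set $C$, and $\log$ for the natural logarithm. The tools in this section are standard.

**Lemma 2.1** ([13]) *If $f:X\to\mathbb R$ is convex and has a $\beta$-Lipschitz gradient, then $I-\gamma\nabla f$ is nonexpansive for $0<\gamma\le2/\beta$.*

**Lemma 2.2** *If $\alpha>0$ and $M^2e^{-d\alpha^2/2}<1$, then $\mathbb R^d$ contains $M$ unit vectors whose pairwise inner products have absolute value at most $\alpha$.*

*Proof* Choose the vectors independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality [14], a given pair fails with probability at most $2e^{-d\alpha^2/2}$. There are fewer than $M^2/2$ pairs. □

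For $\kappa>0$, define the smoothed maximum
$$\mu(a,b)=\max\{a,b\}+\frac{(\kappa-|a-b|)_+^2}{4\kappa}.$$

**Lemma 2.3** *Let $f,g$ be convex functions whose gradients are $\beta$-Lipschitz and have norm at most $G$. Then:*

(i) *$\mu(f,g)$ is convex, and its gradient is $(\beta+2G^2/\kappa)$-Lipschitz and has norm at most $G$;*

(ii) *$\max\{f,g\}\le\mu(f,g)\le\max\{f,g\}+\kappa/4$;*

(iii) *if $f(x)\ge g(x)+\kappa$, then $\mu(f,g)$ and $f$ have the same value and gradient at $x$.*

*Proof* For $|a-b|\le\kappa$, we have $\mu(a,b)=(a+b)/2+\kappa/4+(a-b)^2/(4\kappa)$. Hence $\mu$ is convex, continuously differentiable and nondecreasing in each variable. Moreover,
$$\nabla\mu(f,g)=\theta\nabla f+(1-\theta)\nabla g,\qquad \theta=P_{[0,1]}\Bigl(\frac12+\frac{f-g}{2\kappa}\Bigr).$$
The function $\theta$ is $(G/\kappa)$-Lipschitz and $\|\nabla f-\nabla g\|\le2G$. All three assertions follow. □

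**Lemma 2.4** *Consider problems indexed by a finite set $\Sigma$, with oracles $O_\sigma$. Suppose that there are an oracle $O$ and sets $Z_\sigma$ such that $O_\sigma=O$ outside $Z_\sigma$, every acceptable answer to problem $\sigma$ lies in $Z_\sigma$, and each point lies in at most $q$ of these sets. If a method with $n$ evaluations solves each problem with probability at least $1/2$, then $q(n+1)\ge|\Sigma|/2$.*

*Proof* Fix the seed and run the method with $O$. Its queries and its output meet at most $q(n+1)$ of the sets $Z_\sigma$. For every other $\sigma$, the run with $O_\sigma$ is identical and fails. Now average over the seed. □

The following elementary upper bounds are included for comparison.

**Lemma 2.5** *Let $0<\varepsilon<1$, and let $T$ be as in (1.1), with compact values.*

(i) *The first inequality in (1.1) alone can be achieved with $\lceil(2/\varepsilon)\log(2/\varepsilon)\rceil$ evaluations.*

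(ii) *Under the endpoint condition, (1.1) can be solved with at most $4\varepsilon^{-2}+1$ evaluations.*

(iii) *For $m\ge2$, we have $N(m,\varepsilon)\le m^{16\varepsilon^{-4}+1}$.*

*Proof* (i) We use Nadler's iteration. Put $\lambda=1-\varepsilon/2$ and $z_0=0$, and let $z_{n+1}$ be a point of $\lambda Tz_n$ nearest to $z_n$. Then $\|z_{n+1}-z_n\|\le\lambda^n$, so $\operatorname{dist}(z_n,Tz_n)\le\lambda^n+\varepsilon/2$.

For (ii) and (iii), fix $p\in F(T)\cap F(t)$ and start at $0$. If $z$ is not an $\varepsilon$-solution, one of the sets $Tz$ and $\{tz\}$, say $S$, is at distance greater than $\varepsilon$ from $z$.

(ii) Every $y\in S$ satisfies $\|y-p\|\le\|z-p\|$. Replacing $z$ by $(z+y)/2$ therefore lowers $\|z-p\|^2$ by more than $\varepsilon^2/4$.

(iii) Some $y\in S$ satisfies $\|y-p\|\le\|z-p\|$, and hence $2\langle y-z,p-z\rangle>\varepsilon^2$. The latter inequality also holds for one of the at most $m$ vertices $v$ of $\operatorname{conv}S$. Since $\|v-z\|\le2$, replacing $z$ by $z+(\varepsilon^2/8)(v-z)$ lowers $\|z-p\|^2$ by more than $\varepsilon^4/16$. It suffices to try all sequences of vertices of length at most $16\varepsilon^{-4}$. □

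## 3 Main results

We prepare the main theorem with three lemmas, which construct weights, convex functions and mappings, in that order.

Fix an integer $L\ge2$ and put $\Lambda=16L^2$. Let $a_1,\dots,a_L\ge1$ be weights. Given $n\le L$ and numbers
$$\Lambda\ge y_1\ge\dots\ge y_n\ge1,$$
call an index $j\le n$ *visible* if
$$a_iy_i<2a_jy_j\quad\text{for all } j<i\le n.$$
In particular, $n$ is visible. The weights have *height at most $h$* if there are at most $h$ visible indices for every choice of $n$ and $y_1,\dots,y_n$. We write $A=\max_ja_j$.

The recursion in part (i) below is the one behind Griewank's binomial checkpointing [15].

**Lemma 3.1**

(i) *If $r,h\ge1$ and $L=\binom{r+h}{h}-1\ge2$, there are weights of height at most $h$ with $A\le(32L^2)^{r-1}$.*

(ii) *For every $L\ge2$, there are weights of height at most $13+8\log_2L$ with $A\le L^2$.*

*Proof* (i) Let $W(r,h)$ be the empty sequence if $r=0$ or $h=0$. Otherwise, define it by concatenation:
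$$W(r,h)=\bigl(W(r-1,h),\ r-1,\ W(r,h-1)\bigr).$$
Its entries belong to $\{0,\dots,r-1\}$, and its length is $\binom{r+h}{h}-1$.

We claim that each initial segment has at most $h$ entries that are not followed, within the segment, by a larger entry. For a segment contained in $W(r-1,h)$, this holds by induction. In any longer segment, all entries of $W(r-1,h)$ are followed by the larger entry $r-1$. That entry contributes one, and the remaining part contributes at most $h-1$ by induction. This proves the claim.

Write $W(r,h)=(\pi_1,\dots,\pi_L)$ and put $a_j=(2\Lambda)^{\pi_j}$. If $j<i\le n$ and $\pi_i>\pi_j$, then $a_iy_i\ge2\Lambda a_j\ge2a_jy_j$, so $j$ is not visible. Hence at most $h$ indices are visible.

(ii) Put $a_j=4^v$, where $2^v$ is the largest power of two dividing $j$. Then $A\le L^2$. Let $j<j'$ be visible. There are three cases.

- If $a_{j'}<a_j$, then $a_{j'}y_{j'}\le a_jy_j/4$.
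- If $a_{j'}=a_j$, some $i$ strictly between $j$ and $j'$ has $a_i\ge4a_{j'}$. Thus $4a_{j'}y_{j'}\le a_iy_i<2a_jy_j$.
- If $a_{j'}>a_j$, then $a_{j'}y_{j'}<2a_jy_j$, and consequently $y_{j'}<y_j/2$.

In each case, $a_{j'}y_{j'}^3\le\frac12a_jy_j^3$. These quantities lie in $[1,2^{12}L^8]$, so there are at most $13+8\log_2L$ visible indices. □

From now on, let $\Sigma=\{0,1\}^L$ and $d=2^{11}L^7-1$. We regard $\Sigma$ as the set of leaves of a binary tree. In the next lemma, a point of $K$ represents a distribution of mass on the leaves, and $g_\sigma$ penalizes mass lying off the path to $\sigma$. The weights allow deeper penalties to hide all but a few earlier ones. Maxima of affine functions with staggered offsets are a classical device in lower bounds for convex optimization [12].

**Lemma 3.2** *Let $a_1,\dots,a_L$ have height at most $h$. There are points $p_\sigma\in\mathbb R^d$, unit vectors $e_\sigma\in\mathbb R^d$ and convex differentiable functions $g_\sigma:\mathbb R^d\to[0,\infty)$, indexed by $\sigma\in\Sigma$, with the following properties. Here $K=\operatorname{conv}\{p_\sigma:\sigma\in\Sigma\}$.*

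(i) *$\|p_\sigma\|^2\le L+1$ and $g_\sigma(p_\sigma)=0$.*

(ii) *$\nabla g_\sigma$ has norm at most $16AL^2$ and is $6144A^2L^6$-Lipschitz.*

(iii) *For every convex combination $x=\sum_\tau\nu_\tau p_\tau$, we have $|\langle x,e_\sigma\rangle-\nu_\sigma|\le1/64$. If $g_\sigma(x)\le1$, then $\nu_\sigma\ge5/8$.*

(iv) *For $x\in K$, the set $\{\nabla g_\tau(x):\tau\in\Sigma\}$ has at most $h+2$ elements. If $g_\sigma(x)\le1$, then $\{\nabla g_\tau(x):\tau\ne\sigma\}$ has at most $h+1$ elements.*

*Proof* The argument has five steps.

*Step 1. The construction.*

We use binary words $w$ of length $|w|\le L$. Write $v\preceq w$ if $v$ is a prefix of $w$, and $v\prec w$ if it is a proper prefix. For a nonempty word $w$, let $w^-$ be obtained by deleting its last letter, and $w'$ by changing that letter.

Apply Lemma 2.2 with $M=2^{L+1}$ and $\alpha=1/(L\Lambda)$. This is allowed because $d\alpha^2/2\ge3L$ and $M^2\le2^{3L}$. We obtain unit vectors $e_w$, indexed by the nonempty words, with
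$$|\langle e_v,e_w\rangle|\le\frac1{L\Lambda}\quad\text{for }v\ne w.$$
Put
$$p_\sigma=\sum_{\emptyset\ne w\preceq\sigma}e_w,\qquad \xi_w(x)=\Lambda\langle x,e_w\rangle-4|w|,\qquad b_w=a_{|w|}\xi_w.$$

Use the smoothed maximum with $\kappa=1/(4L)$, and put $\delta=2\kappa$. Working from the leaves towards the root, define for nonempty $w$
$$f_w=\begin{cases}b_w,&|w|=L,\\ \mu\bigl(b_w,\mu(f_{w0},f_{w1})\bigr),&|w|<L.\end{cases}$$
Working from the root towards the leaves, define
$$g_\emptyset=0,\qquad g_w=\mu\bigl(g_{w^-},\,f_{w'}-|w|\delta\bigr).$$

All these functions are convex. By Lemma 2.3(ii), for nonempty $v\preceq w$,
$$f_v\ge f_w\ge b_w,\qquad g_w\ge g_v\ge\max\{0,\ f_{v'}-|v|\delta\}, \tag{3.1}$$
and
$$f_v\le\max_{w\succeq v}b_w+\frac18. \tag{3.2}$$

The gradients of the affine functions $b_w$ have norm at most $16AL^2$. The expression for $g_\sigma$ has at most $3L$ nested occurrences of $\mu$. Each adds at most $8L(16AL^2)^2$ to the Lipschitz constant of the gradient. This proves (ii).

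*Step 2. Proof of (i) and (iii).*

The choice of the vectors gives $\|p_\sigma\|^2\le L+1$. Let $x=\sum_\tau\nu_\tau p_\tau$ be a convex combination, and put $\nu(w)=\sum_{\tau\succeq w}\nu_\tau$. Then
$$|\Lambda\langle x,e_w\rangle-\Lambda\nu(w)|\le1. \tag{3.3}$$
As $\Lambda\ge64$, this gives the first assertion of (iii). Since $\nu(v)\ge\nu(w)$ when $v\preceq w$, it also gives
$$\Lambda\ge\xi_v(x)\ge\xi_w(x)+2\quad\text{for }\emptyset\ne v\prec w. \tag{3.4}$$

If $w\not\preceq\sigma$, then $b_w(p_\sigma)\le-3$ by (3.3). Hence, by (3.2), $f_{w'}(p_\sigma)<-\kappa$ for every nonempty $w\preceq\sigma$. Repeated use of Lemma 2.3(iii) yields $g_\sigma(p_\sigma)=0$.

Suppose now that $g_\sigma(x)\le1$. For each nonempty $w\preceq\sigma$, (3.1) gives
$$f_{w'}(x)\le1+L\delta=\frac32. \tag{3.5}$$
Thus $\xi_{w'}(x)\le3/2$, and (3.3) yields $\Lambda\nu(w')\le4L+5/2\le6L$. Therefore
$$\nu_\sigma=1-\sum_{\emptyset\ne w\preceq\sigma}\nu(w')\ge1-\frac{6L^2}{\Lambda}=\frac58.$$

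*Step 3. All gradients come from one path.*

Fix $x\in K$. In the rest of the proof, all functions and gradients are evaluated at $x$. Put $u_0=\emptyset$, and let $u_j$ be a child of $u_{j-1}$ with $f_{u_j}\ge f_{u_j'}$. Define
$$\Delta_j=f_{u_j}-j\delta-g_{u_{j-1}},\qquad1\le j\le L.$$
By (3.1), $\Delta_{j+1}\le\Delta_j-\delta$. Hence there is $n\in\{0,\dots,L\}$ such that $\Delta_j>-\kappa$ exactly when $j\le n$.

If $w\succ u_n$, then
$$f_{w'}-|w|\delta\le f_{u_{n+1}}-(n+1)\delta\le g_{u_n}-\kappa.$$
Applying Lemma 2.3(iii) successively along the path from $u_n$, we get
$$\nabla g_\tau=\nabla g_{u_n}\quad\text{for every leaf }\tau\succeq u_n. \tag{3.6}$$
If $n=0$, all gradients coincide. Assume therefore that $n\ge1$.

Every other leaf extends $u_j'$ for some $1\le j\le n$. If $w\succ u_j'$, then
$$f_{w'}-|w|\delta\le f_{u_j}-(j+1)\delta\le g_{u_j'}-\delta.$$
In the same way, it follows that
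$$\nabla g_\tau=\nabla g_{u_j'}\quad\text{for every leaf }\tau\succeq u_j'. \tag{3.7}$$

For $j<n$, we have $\Delta_j\ge\Delta_n+\delta>\kappa$. Since $g_{u_j'}=\mu(g_{u_{j-1}},f_{u_j}-j\delta)$, this gives $\nabla g_{u_j'}=\nabla f_{u_j}$. Consequently, every $\nabla g_\tau$ occurs in the list
$$\nabla g_{u_n},\quad\nabla g_{u_n'},\quad\nabla f_{u_1},\dots,\nabla f_{u_{n-1}}. \tag{3.8}$$

*Step 4. The vectors $\nabla f_{u_1},\dots,\nabla f_{u_{n-1}}$ take at most $h$ values.*

We may assume that $n\ge2$. The inequality $\Delta_n>-\kappa$ reads
$$f_{u_n}>g_{u_{n-1}}+n\delta-\kappa. \tag{3.9}$$
In particular, $f_{u_n}>0$. By (3.2), some $w\succeq u_n$ has $b_w>-1/8$, and hence $\xi_w>-1/8$. By (3.4), the numbers $y_j=\xi_{u_j}$ satisfy
$$\Lambda\ge y_1\ge\dots\ge y_{n-1}\ge1.$$
For these numbers, at most $h$ indices are visible, and $n-1$ is one of them.

Next, (3.1) and (3.9) give, for $1\le i\le n-1$,
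$$f_{u_i}\ge f_{u_n}>f_{u_i'}+(n-i)\delta-\kappa\ge f_{u_i'}+\kappa. \tag{3.10}$$

Suppose that $j\le n-2$ is not visible. Then some $i$ with $j<i\le n-1$ satisfies $b_{u_i}\ge2b_{u_j}$. As $b_{u_j}=a_jy_j\ge1$, we obtain
$$f_{u_{j+1}}\ge b_{u_i}\ge b_{u_j}+\kappa. \tag{3.11}$$
By (3.10) with $i=j+1$ and by (3.11), Lemma 2.3(iii) applies to both smoothed maxima in the definition of $f_{u_j}$. Thus $\nabla f_{u_j}=\nabla f_{u_{j+1}}$.

Each $\nabla f_{u_j}$ with $j<n$ therefore equals the gradient at the first visible index not less than $j$. Together with (3.8), this proves the first assertion of (iv).

*Step 5. The case $g_\sigma\le1$.*

By (iii) and (3.3), $b_\sigma\ge10L^2-4L-1\ge31$. Hence $f_w\ge31$ for every nonempty $w\preceq\sigma$, whereas $f_{w'}\le3/2$ by (3.5). It follows that $u_L=\sigma$. Also $\Delta_L\ge31-\frac12-1>0$, so $n=L$.

The leaves other than $\sigma$ are then all covered by (3.7). They do not need the first vector in (3.8), and so they have at most $h+1$ distinct gradients. □

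We now pass to mappings on $X=\mathbb R^d\times\mathbb R$. Let $P$ be the projection onto $K\times\{0\}$, and put
$$\gamma=2^{-13}A^{-2}L^{-6},\qquad\varphi_\sigma(x,s)=g_\sigma(x)-s,\qquad\psi_\sigma=\mu\bigl(\varphi_\sigma,\tfrac12\bigr),$$
$$U_\sigma=(I-\gamma\nabla\varphi_\sigma)P,\qquad V_\sigma=(I-\gamma\nabla\psi_\sigma)P.$$
For $S\subset\Sigma$, define
$$T_Sz=\{V_\sigma z:\sigma\in S\}\cup\{U_\sigma z:\sigma\notin S\}.$$
Finally, let $Z_\sigma=\{z\in X:\varphi_\sigma(Pz)\le1\}$.

**Lemma 3.3** *Under the assumptions of Lemma 3.2, the sets $Z_\sigma$ are pairwise disjoint, and every value of $T_S$ has at most $h+2$ points. Moreover:*

(i) *$T_S$ is nonexpansive, with values in $\{(x,s):\|(x,s)\|\le L,\ s\ge0\}$;*

(ii) *$(p_\sigma,0)\in F(T_S)$ for all $\sigma\in S$;*

(iii) *if $z\notin\bigcup_{\sigma\in S}Z_\sigma$, then $T_Sz=T_\emptyset z\subset\mathbb R^d\times\{\gamma\}$.*

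*Assertions (i)–(iii) remain true when all values are replaced by their convex hulls.*

*Proof* Disjointness follows from Lemma 3.2(iii), since two coefficients of one convex combination cannot both be at least $5/8$.

If $z\notin Z_\sigma$, then $\varphi_\sigma(Pz)>\frac12+\kappa$, so $V_\sigma z=U_\sigma z$. The last coordinate of $U_\sigma z$ is always $\gamma$. This proves (iii).

Outside all the sets $Z_\sigma$, the number of values is at most $h+2$ by Lemma 3.2(iv). If $z\in Z_\sigma$, the indices $\tau\ne\sigma$ contribute the points $U_\tau z$, of which there are at most $h+1$. The index $\sigma$ contributes one more.

The gradient of $\varphi_\sigma$ has norm at most $17AL^2$. By Lemmas 3.2(ii) and 2.3(i), the gradients of $\varphi_\sigma$ and $\psi_\sigma$ have Lipschitz constant at most
$$6144A^2L^6+8L(17AL^2)^2\le2^{13}A^2L^6.$$
By Lemma 2.1, all $U_\sigma$ and $V_\sigma$ are nonexpansive, and hence so is $T_S$. Their values have norm at most $\sqrt{L+1}+17\gamma AL^2\le L$ and last coordinate in $[0,\gamma]$. This proves (i).

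Since $\varphi_\sigma(p_\sigma,0)=0\le\frac12-\kappa$, we have $\nabla\psi_\sigma(p_\sigma,0)=0$, which gives (ii). The last assertion holds because taking convex hulls does not increase Hausdorff distance and the containing sets in (i) and (iii) are convex. □

We can now answer Question B.

**Theorem 3.4** *The following bounds hold both for values with at most $m$ points and for values that are convex hulls of at most $m$ points.*

(i) *For every $m\ge4$, there is $c_m>0$ such that, for all sufficiently small $\varepsilon$,*
$$\log_2N(m,\varepsilon)\ge c_m\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)^{m-2}. \tag{3.12}$$
*This bound already holds in a dimension not exceeding $(\log(1/\varepsilon))^{7(m-2)}$.*

(ii) *For all sufficiently small $\varepsilon$ and all $m\ge\log_2(1/\varepsilon)$,*
$$\log_2N(m,\varepsilon)\ge\tfrac13\varepsilon^{-1/11}. \tag{3.13}$$
*This bound already holds in a dimension not exceeding $1/\varepsilon$.*

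*Proof* *Step 1. A bound for general weights.*

Suppose that the weights have height at most $h\le m-2$ and that
$$\varepsilon\le2^{-15}A^{-2}L^{-7}. \tag{3.14}$$
For $\sigma\in\Sigma$, consider $z\mapsto L^{-1}T_{\{\sigma\}}(Lz)$, taking convex hulls for the convex-valued class. By Lemma 3.3, this is a nonexpansive self-mapping of the unit ball in the required class. It shares the fixed point $(p_\sigma/L,0)$ with $t$.

Outside $L^{-1}Z_\sigma$, this mapping agrees with one that is independent of $\sigma$, and its values have last coordinate $\gamma/L\ge4\varepsilon$. An $\varepsilon$-solution has last coordinate at most $\varepsilon$, so it must lie in $L^{-1}Z_\sigma$. Lemma 2.4 with $q=1$ gives
$$N(m,\varepsilon)\ge2^{L-1}-1, \tag{3.15}$$
and the problems used have dimension $2^{11}L^7$.

It remains to choose weights satisfying (3.14) for which $L-3$ is at least the right side of (3.12) or (3.13).

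*Step 2. Proof of (i).*

Put $h=m-2$ and $\ell=\log(1/\varepsilon)$. Use Lemma 3.1(i) with
$$r+1=\left\lfloor\frac{\ell}{5h\log\ell}\right\rfloor,\qquad L=\binom{r+h}{h}-1.$$
Then $(r+1)^h/h!\le L+1\le(r+1)^h$. Moreover,
$$\log(2^{15}A^2L^7)\le(2r+2)\log(32L^2)\le\frac{2\ell}{5h\log\ell}\bigl(\log32+2h\log\ell\bigr).$$
The last expression is $4\ell/5+o(\ell)$, so (3.14) holds for large $\ell$. For large $\ell$, we also have
$$L-3\ge\frac1{h!}\left(\frac{\ell}{6h\log\ell}\right)^h\quad\text{and}\quad2^{11}L^7\le\ell^{7h}.$$

*Step 3. Proof of (ii).*

Use Lemma 3.1(ii) with $L=\lfloor(2^{-15}/\varepsilon)^{1/11}\rfloor$. Since $A\le L^2$, condition (3.14) holds. For small $\varepsilon$, the number of values is at most
$$15+8\log_2L\le15+\tfrac8{11}\bigl(\log_2(1/\varepsilon)-15\bigr)\le m.$$
Since $2^{-15/11}>1/3$, we have $L-3\ge\frac13\varepsilon^{-1/11}$ and $2^{11}L^7\le1/\varepsilon$ for small $\varepsilon$. □

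Combining the theorem with Lemma 2.5(iii) gives the first corollary.

**Corollary 3.5** *For four-point values, and for convex hulls of four points, no method solves (1.1) with a number of evaluations polynomial in $1/\varepsilon$ and the dimension. If $\varepsilon$ is sufficiently small and $\log_2(1/\varepsilon)\le m\le1/\varepsilon$, then*
$$2^{\varepsilon^{-1/11}/3}\le N(m,\varepsilon)\le2^{\varepsilon^{-5}}.$$

Under the endpoint condition, $F(T)$ is convex [1, Lemma 1.1]. The second corollary measures how badly this can fail.

**Corollary 3.6** *Let $m$ and $\varepsilon$ be as in either part of Theorem 3.4, and let $E$ be the right side of (3.12) or (3.13), respectively. In each of the two classes, there is a nonexpansive self-mapping $T$ of a Euclidean unit ball with at least $2^E$ fixed points such that the midpoint $z$ of any two of them satisfies $\operatorname{dist}(z,Tz)\ge4\varepsilon$.*

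*Proof* With the weights chosen above, take $Tz=L^{-1}T_\Sigma(Lz)$, or its convex hull, and the fixed points $(p_\sigma/L,0)$. If $\sigma\ne\tau$, Lemma 3.2(iii) shows that $((p_\sigma+p_\tau)/2,0)$ lies in none of the sets $Z_\rho$. Now apply Lemma 3.3(iii). □

**Remark 3.7** For fixed $m\ge4$, we do not have an upper bound matching (3.12). The construction gives no superpolynomial bound for $m=2$ or $m=3$.

## 4 Applications to complementarity problems

In Section 3, the unknown object was $T$. We now show that the difficulty remains when $T$ is completely known and only the operator of a monotone complementarity problem has to be evaluated.

Let $D=\mathbb R^{d+1}_+$. For $B:D\to X$, put
$$CP(D,B)=\{z\in D:Bz\ge0,\ \langle z,Bz\rangle=0\}.$$
This is also the solution set of the variational inequality for $B$ on $D$ [1, Lemma 4.1]. Its usual residual is $\|\min\{z,Bz\}\|$, where the minimum is taken coordinatewise. Recall that $B$ is *$1$-inverse strongly monotone* if $\langle Bz-Bw,z-w\rangle\ge\|Bz-Bw\|^2$ for all $z,w\in D$.

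**Theorem 4.1** *Let $m$, $\varepsilon$ and $E$ be as in Corollary 3.6. There are a dimension $d+1$, a point $c\in D$ and a nonexpansive mapping $T:D\to CB(D)$, whose values have at most $m$ points, with the following property.*

*Suppose that a method knows $T$ and $c$ and uses $n$ evaluations of $B$. Suppose also that, for every $1$-inverse strongly monotone $B$ for which $F(T)\cap CP(D,B)$ contains a point within distance $1$ of $c$, it returns with probability at least $1/2$ a point $z\in D$ such that*
$$\operatorname{dist}(z,Tz)\le\varepsilon\quad\text{and}\quad\|\min\{z,Bz\}\|\le\varepsilon.$$
*Then $n\ge2^E$. The same holds when the values of $T$ are replaced by their convex hulls.*

*Proof* Use the weights from Theorem 3.4, and write $\bar p_\sigma=(p_\sigma,0)$. Let $C_0$ be the convex hull of all averages of four distinct points $\bar p_\sigma$. Put
$$C_\sigma=\operatorname{conv}(C_0\cup\{\bar p_\sigma\}),\qquad Y_\sigma=\{w\in X:P_{C_\sigma}w\ne P_{C_0}w\}.$$

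We first show that each $w$ lies in at most three of the sets $Y_\sigma$. Let $w_0=P_{C_0}w$. By the variational characterization of projections, $w\in Y_\sigma$ implies $\langle w-w_0,\bar p_\sigma-w_0\rangle>0$. If this held for four indices, the average of the four points would belong to $C_0$ and violate that characterization of $w_0$.

Next we show that
$$\operatorname{dist}(w,\operatorname{conv}T_\Sigma w)\le\gamma/4\ \text{ and }\ \operatorname{dist}(w,C_\sigma)\le\gamma/4\quad\Longrightarrow\quad w\in Y_\sigma. \tag{4.1}$$
The last coordinate of such a point $w$ is at most $\gamma/4$. By Lemma 3.3(iii), $w\in Z_\tau$ for some $\tau$. Put $\bar e_\tau=(e_\tau,0)$. Lemma 3.2(iii) gives
$$\langle Pw,\bar e_\tau\rangle\ge\frac58-\frac1{64},\qquad\langle v,\bar e_\tau\rangle\le\frac14+\frac1{64}\quad\text{for all }v\in C_0.$$
Since $C_\sigma\subset K\times\{0\}$ and $P$ is nonexpansive, $\|Pw-P_{C_\sigma}w\|\le\gamma/4<1/4$. Hence $P_{C_\sigma}w\notin C_0$, which proves (4.1).

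Now let $c=(1,\dots,1,0)$, and define
$$Tz=c+L^{-1}T_\Sigma\bigl(L(z-c)\bigr),\qquad B_\sigma=I-P_{c+L^{-1}C_\sigma}.$$
The values of $T$ and the sets $c+L^{-1}C_\sigma$ lie in $D$. Each $B_\sigma$ is $1$-inverse strongly monotone, because projections are firmly nonexpansive. Also $B_\sigma z\le z$ coordinatewise, so $\min\{z,B_\sigma z\}=B_\sigma z$. In particular, $c+\bar p_\sigma/L$ is a common solution within distance $1$ of $c$.

By (3.14) and (4.1), every acceptable answer for $B_\sigma$ lies in $c+L^{-1}Y_\sigma$. Outside that set, $B_\sigma$ agrees with $I-P_{c+L^{-1}C_0}$. Lemma 2.4 with $q=3$ gives, for small $\varepsilon$,
$$n\ge\frac{2^{L-1}}3-1\ge2^{L-3}\ge2^E.$$
This completes the proof. □

## 5 Numerical examples

We close with two illustrations of the parameters.

**Example 5.1** For $r=3$ and $h=2$, Lemma 3.1(i) gives $L=9$ and
$$W(3,2)=(0,0,1,0,1,2,0,1,2).$$
Table 1 lists the indices that can be visible in each initial segment. There are never more than two. The resulting mapping $T_\Sigma$ is built from $512$ nonexpansive branches, yet each of its values has at most four points.

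**Table 1** Indices that can be visible in Example 5.1

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| Indices | 1 | 1, 2 | 3 | 3, 4 | 3, 5 | 6 | 6, 7 | 6, 8 | 6, 9 |

**Example 5.2** For $r=h=10$, we have $m=12$ and $L=184755$. Since $(32L^2)^{22}<10^{265}$, condition (3.14) holds with $\varepsilon=10^{-265}$. By (3.15),
$$N(12,\varepsilon)\ge2^{184754}-1>\varepsilon^{-209}.$$
For simplices with twelve vertices, the reduction from global optimization in Section 1 has exponent $11$. The very small value of $\varepsilon$ reflects the asymptotic nature of the result, and we have not optimized the constants.

## References

1. Onjai-uea, N, Phuengrattana, W: A hybrid iterative method for common solutions of variational inequality problems and fixed point problems for single-valued and multi-valued mappings with applications. Fixed Point Theory Appl. **2015**, Article ID 16 (2015)
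2. Nadler, SB Jr.: Multi-valued contraction mappings. Pac. J. Math. **30**, 475-488 (1969)
3. Sastry, KPR, Babu, GVR: Convergence of Ishikawa iterates for a multi-valued mapping with a fixed point. Czechoslov. Math. J. **55**, 817-826 (2005)
4. Panyanak, B: Mann and Ishikawa iterative processes for multivalued mappings in Banach spaces. Comput. Math. Appl. **54**, 872-877 (2007)
5. Song, Y, Wang, H: Erratum to "Mann and Ishikawa iterative processes for multivalued mappings in Banach spaces". Comput. Math. Appl. **55**, 2999-3002 (2008)
6. Shahzad, N, Zegeye, H: On Mann and Ishikawa iteration schemes for multi-valued maps in Banach spaces. Nonlinear Anal. **71**, 838-844 (2009)
7. Dao, MN, Tam, MK: Union averaged operators with applications to proximal algorithms for min-convex functions. J. Optim. Theory Appl. **181**, 61-94 (2019)
8. Takahashi, W, Takeuchi, Y, Kubota, R: Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. **341**, 276-286 (2008)
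9. Park, J, Ryu, EK: Exact optimal accelerated complexity for fixed-point iterations. In: Proceedings of the 39th International Conference on Machine Learning (2022)
10. Hirsch, MD, Papadimitriou, CH, Vavasis, SA: Exponential lower bounds for finding Brouwer fixed points. J. Complex. **5**, 379-416 (1989)
11. Vlatakis-Gkaragkounis, E-V, Xiong, P: On the complexity of finding fixed points for set-valued contractions. arXiv:2609.14101 (2026)
12. Nemirovsky, AS, Yudin, DB: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
13. Baillon, J-B, Haddad, G: Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones. Isr. J. Math. **26**, 137-150 (1977)
14. Hoeffding, W: Probability inequalities for sums of bounded random variables. J. Am. Stat. Assoc. **58**, 13-30 (1963)
15. Griewank, A: Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. Optim. Methods Softw. **1**, 35-54 (1992)
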